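\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\eps}{\epsilon}
\newcommand{\OPT}{\mathtt{OPT}}
\newcommand{\ALG}{\mathcal{A}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}
\DeclareMathOperator{\spn}{span}
\renewcommand{\paragraph}[1]{\medskip \noindent {\bf #1.}}

\begin{document}

\title{Submodular Maximization over Sliding Windows\\ without Doubling the Approximation Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider constrained submodular maximization over the most recent items of a data stream. The reduction of Chen, Nguyen and Zhang carries a streaming algorithm over to sliding windows, but doubles its approximation factor. We give a reduction that doubles only part of the factor. Suppose the streaming algorithm has factor $a+b$, where $b$ is the part that it can charge to matroids in which all feasible sets are independent. Then the factor over sliding windows can be made arbitrarily close to $2a+b$. The earlier ratio is the case $b=0$, and $2a+b$ is optimal for all integers $a\ge1$ and $b\ge0$. For $p$-matchoid constraints, which include the intersection of $p$ arbitrary matroids, we obtain deterministic algorithms with factor $p+O(\sqrt p)$ for both monotone and non-monotone functions. The best previous factor was $8p$, even for monotone functions. For fixed $p$ and fixed accuracy, the space is linear in the solution size, logarithmic in the range of values, and independent of the window size.
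\end{abstract}

\section{Introduction}
\label{sec:intro}

Many datasets are too large to store and have to be summarized while they are read. A \emph{streaming algorithm} does this in one pass with little memory. When old data loses its relevance, the summary should describe only the last $W$ items. This is the \emph{sliding window} model~\cite{DGIM02}, and a basic question is how much it costs compared with the standard, infinite window model.

The choice of a summary is often posed as the maximization of a submodular function under a constraint. Let us say that a $c$-approximation algorithm has \emph{factor} $1/c$, and ignore arbitrarily small losses in this introduction. Chen, Nguyen and Zhang~\cite{CNZ16} adapted the smooth histograms of Braverman and Ostrovsky~\cite{BO07} to show that, for any hereditary constraint, factor $\alpha$ over an infinite window gives factor $2\alpha$ over sliding windows. Krauthgamer and Reitblat~\cite{KR19} obtained the same loss for subadditive functions in general. For monotone functions under $p$ matroid constraints or a $p$-matchoid, the best published infinite window factor we know of is $4p$~\cite{CK15,CGQ15}, which gives $8p$ over sliding windows.

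The doubling has been reduced for some particular problems. Epasto, Lattanzi, Vassilvitskii and Zadimoghaddam~\cite{ELVZ17} obtained factor $3$ instead of $4$ for a cardinality constraint. Factor $3$ is also known for unweighted matching~\cite{CMS13} and for weighted matching~\cite{ADKN23}; see also~\cite{BM27} for $b$-matchings. Both \cite{ELVZ17} and \cite{ADKN23} reach factor $2$ with space that grows like $\sqrt W$. These two papers are the closest to ours in spirit, because they use the analysis of the streaming algorithm and not just the value of its output. Their arguments are specific to their constraints.

In this work we give a general reduction that improves on doubling. Many streaming algorithms are analyzed by charging each item to the matroids that prevent its selection. The factor then has the form $a+b$, where $b$ pays for the charges and $a$ pays for everything else (Definition~\ref{def:charging}). Our results are the following.
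\begin{itemize}
\item Every such algorithm yields a sliding window algorithm with factor $2a+b$ in place of $2a+2b$ (Theorem~\ref{thm:reduction}). The matroids are arbitrary and are given by independence oracles.
\item For a $p$-matchoid, almost all of the factor can be charged. We obtain factor $p+2\sqrt{2p}+2$ for monotone functions, $p+2\sqrt{2p+2}+4$ for non-monotone functions, and $p$ for linear functions (Corollaries~\ref{cor:submodular} and~\ref{cor:linear}).
\item For integers $a\ge1$ and $b\ge0$, no reduction that stores $o(\sqrt W)$ items can guarantee a constant factor below $2a+b$ (Theorem~\ref{thm:lower}).
\end{itemize}

A smooth histogram compares two copies of the streaming algorithm, one started before the window and one inside it. Two copies of equal value may charge unrelated parts of the matroids, so both sets of charges must be paid. We compare the \emph{average} charges of two \emph{groups} of copies. Among enough copies, there are always an earlier and a later group whose averages nearly agree on a suitable independent set. A matroid exchange argument then lets the later group pay for the charges of both.

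The improvement has a price. Our space bound has the same dependence on the solution size and the range of values as that of~\cite{CNZ16}, but its constant is doubly exponential in $p/\eps^2$, where $\eps$ is the accuracy. The results are therefore meant for fixed $p$ and $\eps$, and we report no experiments.

\section{Preliminaries}
\label{sec:pre}

The ground set $V$ consists of the items $e_1,e_2,\ldots$ of a finite stream, where $e_t$ arrives at time $t$. The function $f:2^V\to\mathbb{R}_{\ge0}$ is \emph{submodular}: writing $f(e|A)=f(A\cup\{e\})-f(A)$, we have $f(e|A)\ge f(e|B)$ whenever $A\subseteq B$ and $e\notin B$. In particular $f(A\cup B)\le f(A)+f(B)$. We call $f$ \emph{monotone} if all its marginals are nonnegative, and \emph{linear} if $f(S)=\sum_{e\in S}f(\{e\})$. For a weight function $y$ we write $y(S)=\sum_{z\in S}y(z)$.

The \emph{constraint} is a nonempty family $\calI$ of \emph{feasible} sets. It is \emph{hereditary}, that is, closed under taking subsets, and $k\ge1$ is a known bound on the size of a feasible set. The window at time $t$ consists of the items $e_i$ with $t-W<i\le t$, and $\OPT$ is a best feasible subset of it. As in~\cite{CNZ16}, we assume $1\le f(\OPT)\le M$ for a known $M\ge2$. A \emph{$c$-approximation} is a feasible subset of the window of value at least $c\cdot f(\OPT)$. An item or a number takes one word. The function and the constraint are accessed by oracle queries on stored items, and we measure update time by the number of queries.

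A \emph{$p$-matchoid} is a family of matroids $\calM_j$ on ground sets $V_j\subseteq V$ such that each item lies in at most $p$ of the $V_j$. An item arrives with the indices of its matroids. A set $S$ is independent in the matchoid if $S\cap V_j$ is independent in $\calM_j$ for every $j$. The matchoid \emph{relaxes} $\calI$ if every feasible set is independent in it. Every constraint has a relaxation, for instance a single free matroid.

We use the standard facts on rank, span and contraction in matroids; see~\cite{Sch03}. Let $r$ be the rank function of a matroid, and let $y\ge0$ be weights on a set $X$. The greedy algorithm, which scans $X$ by decreasing weight, selects a basis of every set $\{z\in X: y(z)\ge x\}$. Hence
\begin{equation}
\label{eq:greedy}
\max\{y(B): B\subseteq X \text{ independent}\}=\int_0^\infty r(\{z\in X:y(z)\ge x\})\,dx .
\end{equation}
An optimal $B$ can be maintained while $X$ grows: add the new element, and if this creates a circuit, delete a lightest element of the circuit.

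\section{Algorithms}
\label{sec:algo}

\subsection{A Reduction for Charging Algorithms}
\label{sec:reduction}

Fix a hereditary constraint and a $p$-matchoid that relaxes it. We first describe the streaming algorithms to which the reduction applies.

\begin{definition}
\label{def:charging}
Let $\ALG$ be a deterministic streaming algorithm that is given a target $v>0$. After reading an item $e$, it does one of two things. Either it halts and returns a feasible set of items it has read whose value is at least $v$, or it announces a final \emph{charge} $\theta_j(e)\ge0$ for each $j$ with $e\in V_j$. Put $\theta(e)=\sum_j\theta_j(e)$. We call $\ALG$ \emph{$(a,b)$-charging} if the following hold whenever it has read a nonempty stream $S$ without halting.
\begin{itemize}
\item {\em (Budget)} $\sum_j\max\{\theta_j(I): I\subseteq S\cap V_j\text{ independent in }\calM_j\}\le bv$.
\item {\em (Coverage)} $f(O)\le av+\theta(O)$ for every feasible $O\subseteq S$.
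\end{itemize}
\end{definition}

As long as $\ALG$ has not halted, the two conditions give
\begin{equation}
\label{eq:single}
f(O)\le(a+b)v\qquad\text{for every feasible }O\subseteq S .
\end{equation}
Trying all targets on a geometric scale thus gives factor arbitrarily close to $a+b$ over an infinite window. Conversely, every deterministic $c$-approximation algorithm is $(1/c,0)$-charging: let it announce zero charges and halt when its solution reaches value $v$.

We need some notation. Fix an $(a,b)$-charging algorithm with $b>0$, a target $v$, and $\eps\in(0,1/3)$. Set
\[
\Gamma=\lceil pk/\eps\rceil,\qquad \delta=bv/\Gamma,\qquad d=\lceil16p/\eps^2\rceil .
\]
\emph{Copy $i$} is the run of $\ALG$ on $e_i,e_{i+1},\ldots$, and $\theta^i_j$ denotes its charges.

A \emph{token} of an item $e$ is a triple $(e,j,h)$ with $e\in V_j$ and $h\in\{1,\ldots,\Gamma\}$. Let $\calN$ be the matroid on the tokens that is the direct sum of one copy of $\calM_j$ for each pair $(j,h)$, and let $r$ be its rank function. The tokens of a feasible set are independent in $\calN$. Copy $i$ \emph{marks} $(e,j,h)$ if it announces $\theta_j^i(e)\ge h\delta$. Let $r_j$ be the rank function of $\calM_j$. By (\ref{eq:greedy}) and the budget condition, the tokens marked by a copy $i$ that has not halted have rank
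\[
\sum_j\sum_{h=1}^{\Gamma} r_j(\{e:\theta^i_j(e)\ge h\delta\})
\le\frac1\delta\sum_j\int_0^\infty r_j(\{e:\theta^i_j(e)\ge x\})\,dx\le\Gamma .
\]

A \emph{group} at time $t$ is a nonempty set $\Lambda\subseteq\{1,\ldots,t\}$ of copies, none of which has halted by time $t$. Let $Z_t(\Lambda)$ be the set of tokens of $e_{\max\Lambda},\ldots,e_t$. These are the items read by all copies in the group. For $z\in Z_t(\Lambda)$, let $y_\Lambda(z)$ be the fraction of the copies in $\Lambda$ that mark $z$. This number does not change with time. Averaging the rank bound over the group gives
\begin{equation}
\label{eq:budget}
y_\Lambda(B)\le\Gamma\qquad\text{for every independent }B\subseteq Z_t(\Lambda).
\end{equation}
The \emph{score} of the group is
\[
P_t(\Lambda)=\max\Big\{\sum_{z\in B}y_\Lambda(z)^2 : B\subseteq Z_t(\Lambda)\text{ independent}\Big\}.
\]
It lies in $[0,\Gamma]$ by (\ref{eq:budget}). A pair of groups $(\Lambda_1,\Lambda_2)$ is \emph{balanced} at time $t$ if $|\Lambda_1|=|\Lambda_2|$, $\max\Lambda_1<\min\Lambda_2$, and
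\[
P_t(\Lambda_1\cup\Lambda_2)\ge\frac{P_t(\Lambda_1)+P_t(\Lambda_2)}2-\frac\Gamma d .
\]

Balanced pairs take the place of the two copies of nearly equal value in a smooth histogram. They exist by an energy argument of the kind familiar from regularity lemmas.

\begin{lemma}
\label{lem:exists}
Every group of $2^d$ copies at time $t$ contains two subgroups that form a balanced pair at time $t$.
\end{lemma}

\begin{proof}
For $h=0,\ldots,d$, split the copies, in order of starting time, into consecutive groups of size $2^h$. Let $P_h$ be the average score of these groups. Each group of size $2^{h+1}$ is the union of two groups of size $2^h$. If none of these pairs is balanced, then $P_{h+1}<P_h-\Gamma/d$ for all $h<d$. This gives $P_d<P_0-\Gamma\le0$, a contradiction.
\end{proof}

The next lemma is the main step. It says that past marks of the earlier group and future marks of the later group fit into a single budget.

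\begin{lemma}
\label{lem:transfer}
Let $(\Lambda_1,\Lambda_2)$ be balanced at time $t_0$, and suppose that no copy in $\Lambda_2$ has halted by time $t\ge t_0$. Let $J_1\subseteq Z_{t_0}(\Lambda_1)$, let $J_2$ be a set of tokens of $e_{t_0+1},\ldots,e_t$, and suppose that $J_1\cup J_2$ is independent. Then
\[
y_{\Lambda_1}(J_1)+y_{\Lambda_2}(J_2)\le\Gamma+4\sqrt{|J_1|\,\Gamma/d}.
\]
\end{lemma}

\begin{proof}
Write $y_1=y_{\Lambda_1}$, $y_2=y_{\Lambda_2}$, $Z=Z_{t_0}(\Lambda_1)$, $n=|J_1|$ and $\eta=\Gamma/d$. By (\ref{eq:budget}) we may assume $n\ge1$. Let $B$ attain the score $P_{t_0}(\Lambda_1\cup\Lambda_2)$. Then $B\subseteq Z_{t_0}(\Lambda_2)\subseteq Z$. The two groups have equal size, so $y_{\Lambda_1\cup\Lambda_2}=(y_1+y_2)/2$ on $B$, and
\[
P_{t_0}(\Lambda_1\cup\Lambda_2)=\frac12\sum_{z\in B}y_1(z)^2+\frac12\sum_{z\in B}y_2(z)^2-\frac14\sum_{z\in B}(y_1(z)-y_2(z))^2 .
\]
The first two sums are at most $P_{t_0}(\Lambda_1)$ and $P_{t_0}(\Lambda_2)$, respectively. Since the pair is balanced, it follows that
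\begin{equation}
\label{eq:close}
P_{t_0}(\Lambda_1)-\sum_{z\in B}y_1(z)^2\le2\eta
\qquad\text{and}\qquad
\sum_{z\in B}(y_1(z)-y_2(z))^2\le4\eta .
\end{equation}

We first show that $B$ nearly spans the level sets of $y_1$. For $X\subseteq Z$ and $x\in(0,1]$, put $X_x=\{z\in X:y_1(z)\ge x\}$. Let $D(x)=r(Z_x)-|B_x|\ge0$. Applying (\ref{eq:greedy}) to the weights $y_1^2$ gives $P_{t_0}(\Lambda_1)=\int_0^12x\,r(Z_x)\,dx$. Also $\sum_{z\in B}y_1(z)^2=\int_0^12x|B_x|\,dx$. So the first part of (\ref{eq:close}) says that $\int_0^1xD(x)\,dx\le\eta$. Put $x_0=\sqrt{\eta/n}$. Treating $x\le x_0$ and $x>x_0$ separately, we get
\begin{equation}
\label{eq:deficit}
\int_0^1\min\{D(x),n\}\,dx\le nx_0+\eta/x_0=2\sqrt{n\eta}.
\end{equation}

We now exchange $J_1$ for a subset of $B$. The set $J_2$ is independent and disjoint from $Z$. Let $r'(X)=r(X\cup J_2)-|J_2|$ be the rank function of the contraction $\calN/J_2$. Submodularity of $r$ gives $r'(Z_x)-r'(B_x)\le D(x)$, and independence of $J_1\cup J_2$ gives $r'(Z_x)\ge|(J_1)_x|$. Run the greedy algorithm on $B$ in $\calN/J_2$ with weights $y_1$, and stop it early if it has selected $n$ tokens. For all $x\in(0,1]$, the selected set $B'$ satisfies
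\[
|B'_x|=\min\{n,r'(B_x)\}\ge|(J_1)_x|-\min\{D(x),n\},
\]
where we used $|(J_1)_x|\le n$. Integrating over $x$ and using (\ref{eq:deficit}) yields
\[
y_1(J_1)\le y_1(B')+2\sqrt{n\eta}\le y_2(B')+4\sqrt{n\eta}.
\]
The last step follows from the Cauchy--Schwarz inequality, $|B'|\le n$, and the second part of (\ref{eq:close}). Finally, $B'\cup J_2$ is an independent subset of $Z_t(\Lambda_2)$, so $y_2(B')+y_2(J_2)\le\Gamma$ by (\ref{eq:budget}).
\end{proof}

We translate this into a bound on the optimum. The bound requires nothing of the earlier group after time $t_0$, so that group may be discarded.

\begin{lemma}
\label{lem:smooth}
Let $(\Lambda_1,\Lambda_2)$ be balanced at time $t_0$, and suppose that no copy in $\Lambda_2$ has halted by time $t\ge t_0$. Then every feasible $O\subseteq\{e_{\max\Lambda_1},\ldots,e_t\}$ satisfies
\begin{equation}
\label{eq:goal}
(1-2\eps)f(O)\le(2a+b)v .
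\end{equation}
\end{lemma}

\begin{proof}
It suffices to consider such a set $O$ of maximum value. Let $O_1$ be its items that arrive by time $t_0$, and let $O_2=O\setminus O_1$. For $e\in O$, let $u(e)$ be the marginal of $e$ with respect to the earlier items of $O$. By submodularity, heredity and the choice of $O$, we have $u(e)\ge f(O)-f(O\setminus\{e\})\ge0$. Moreover $u(O)=f(O)-f(\emptyset)\le f(O)$.

Let $J_1$ be the set of tokens $(e,j,h)$ with $e\in O_1$ and $h\delta\le u(e)$. Let $J_2$ be the set of all tokens of $O_2$. Then $J_1\cup J_2$ is independent, and $\delta|J_1|\le p\,f(O)$.

Fix $i\in\Lambda_1$ and let $O'=\{e\in O_1:\theta^i(e)\le u(e)\}$. Add the items of $O_1\setminus O'$ to $O'$ in order of arrival. When $e$ is added, all earlier items of $O$ are present, so its marginal is at most $u(e)$. The coverage condition for $O'$ at time $t_0$ now gives
\begin{align*}
f(O_1)\le f(O')+u(O_1\setminus O')
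&\le av+\sum_{e\in O_1}\min\{u(e),\theta^i(e)\}\\
&\le av+\sum_{e\in O_1}\ \sum_{j:\,e\in V_j}\min\{u(e),\theta_j^i(e)\}.
\end{align*}
Since $\{e\}$ is feasible, the budget condition gives $\theta^i_j(e)\le bv=\Gamma\delta$. So for each $e\in O_1$ and each of its matroids $\calM_j$, copy $i$ marks exactly $\lfloor\min\{u(e),\theta^i_j(e)\}/\delta\rfloor$ of the tokens $(e,j,h)$ in $J_1$. Averaging over $i\in\Lambda_1$, we obtain
\[
f(O_1)\le av+\delta\,y_{\Lambda_1}(J_1)+p|O_1|\delta .
\]
Likewise, the coverage condition for $O_2$ at time $t$, averaged over $\Lambda_2$, gives
\[
f(O_2)\le av+\delta\,y_{\Lambda_2}(J_2)+p|O_2|\delta .
\]
We add the two bounds and apply Lemma~\ref{lem:transfer}. Since $\delta\Gamma=bv$ and $pk\delta\le\eps bv$,
\begin{align*}
f(O)\le f(O_1)+f(O_2)&\le(2a+b)v+4\sqrt{p\,f(O)\,bv/d}+\eps bv\\
&\le(2a+b)v+\eps\sqrt{f(O)\,bv}+\eps bv .
\end{align*}
If $f(O)\le bv$, then (\ref{eq:goal}) is immediate. Otherwise each of the last two terms is at most $\eps f(O)$, and (\ref{eq:goal}) follows.
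\end{proof}

We can now state the main result.

\begin{theorem}
\label{thm:reduction}
Let $f$ be a nonnegative submodular function and $\calI$ a hereditary constraint relaxed by a $p$-matchoid. Suppose there is an $(a,b)$-charging algorithm, with $a\ge0$ and $b>0$, that uses $s$ words and $q$ queries per item. Then for every $\eps\in(0,1)$ there is a deterministic sliding window algorithm that maintains a
\[
\frac{1-\eps}{2a+b}\text{-approximation}
\]
using $O(K(s+k)\log M)$ words and $O(K(q+k)\log M)$ queries per item, where $K=2^{2^{O(p/\eps^2)}}$.
\end{theorem}

A $(1/c,0)$-charging algorithm is $(1/c,b)$-charging for every $b>0$. The theorem therefore contains the ratio $c/(2+\eps)$ of~\cite[Theorem~1]{CNZ16}, although in that case the reduction of~\cite{CNZ16} is much cheaper.

\begin{algorithm}[t]
\DontPrintSemicolon
\KwIn{a charging algorithm $\ALG$, a target $v$, the window size $W$}
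start with an empty list, no saved solution, and $i^*\gets0$\;
\ForEach{arriving item $e_t$}{
  start copy $t$, append it to the list, and set $\Pi(t)\gets\{t\}$\;
  remove every $i\le t-W$ from the list; if $i^*\le t-W$, erase the saved solution\nllabel{ln:expire}\;
  feed $e_t$ to every copy that lies in the panel of some listed copy\;
  \If{some of these copies halt}{
    let $i^*$ be the one that started last, and make its output the saved solution\;
    remove every $i\le i^*$ from the list\nllabel{ln:halt}\;
  }
  update the score of every group of listed copies\;
  \If{the list has $L=2^{d+1}$ copies}{
    find a balanced pair $(\Lambda_1,\Lambda_2)$ among the copies in odd positions\nllabel{ln:find}\;
    remove every $i$ with $\max\Lambda_1<i<\min\Lambda_2$ from the list\nllabel{ln:prune}\;
    $\Pi(\min\Lambda_2)\gets\Lambda_2$\nllabel{ln:panel}\;
  }
}
\Return (at query) the saved solution, if there is one
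\caption{The reduction for one target $v$}
\label{alg:reduction}
\end{algorithm}

The rest of this subsection proves the theorem. Algorithm~\ref{alg:reduction} handles one target. It keeps a list of copies, sorted by starting time. Each listed copy $i$ owns a \emph{panel} $\Pi(i)$, which is a group whose earliest member is $i$. The panel is responsible for the windows that begin after the previous listed copy and no later than $i$. Removing a copy from the list deletes its panel, and a copy keeps running as long as it belongs to some panel. When the list is full, we find a balanced pair and make its later group responsible for the whole interval between the two groups.

We run the algorithm in parallel for the targets
\[
v_h=\frac{(1-2\eps)(1+\eps)^h}{2a+b},\qquad h=-1,0,\ldots,\lceil\log_{1+\eps}M\rceil ,
\]
and answer a query with the best saved solution.

\paragraph{Space and time}
After Line~\ref{ln:halt}, every panel consists of copies that started after $i^*$. Hence no remaining copy has halted, and $i^*$ never decreases. The pair in Line~\ref{ln:find} exists by Lemma~\ref{lem:exists}. Some copy in an even position lies strictly between its two groups, so Line~\ref{ln:prune} shortens the list. Thus at most $L$ copies are listed and at most $L^2$ are running.

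For every group $\Lambda$ of listed copies, we store an independent set of tokens of positive weight that attains its score. A removed copy never returns to the list, so all of $\Lambda$ has been listed since time $\max\Lambda$. We can therefore create this set at time $\max\Lambda$ and maintain it as in Section~\ref{sec:pre}, with the fixed weights $y_\Lambda(z)^2$. Each stored token has $y_\Lambda(z)\ge1/L$, so by (\ref{eq:budget}) there are at most $L\Gamma$ of them. The at most $p\Gamma$ tokens of a new item lie in different summands of $\calN$, so inserting all of them takes $O((p+L)\Gamma)$ independence queries. There are fewer than $2^L$ groups and $O(\eps^{-1}\log M)$ targets, which gives the stated bounds. The algorithm never makes a query about an expired item.

\paragraph{Correctness}
Say that a panel \emph{guards} a time $\sigma$ if the following holds at every time $t$ from the creation of the panel onward: if none of its copies has halted, then (\ref{eq:goal}) holds for all feasible $O\subseteq\{e_\sigma,\ldots,e_t\}$. We claim that after $e_t$ is processed, for every $\sigma$ with
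\[
\max\{i^*,t-W\}<\sigma\le t,
\]
there is a listed copy $i\ge\sigma$, and the panel of the first such copy guards $\sigma$.

We use induction on $t$. The lower end of the range never decreases, so the only possible new value is $\sigma=t$. It is guarded by $\{t\}$, by (\ref{eq:single}). Lines~\ref{ln:expire} and~\ref{ln:halt} remove only copies that precede every $\sigma$ in the range. Lines~\ref{ln:prune} and~\ref{ln:panel} affect only the values $\sigma$ with $\max\Lambda_1<\sigma\le\min\Lambda_2$. For these, the first listed copy becomes $\min\Lambda_2$, and its new panel $\Lambda_2$ guards $\sigma$ by Lemma~\ref{lem:smooth}. This proves the claim.

Now consider a query at time $t$. Every saved solution lies in the window, because of Line~\ref{ln:expire}. Choose $h$ with $(1+\eps)^h<f(\OPT)\le(1+\eps)^{h+1}$. Then $\OPT$ violates (\ref{eq:goal}) for $v=v_h$. Suppose the run with this target had no saved solution. Then $i^*=0$ or $i^*\le t-W$, so the start $\sigma=\max\{1,t-W+1\}$ of the window would be guarded by a panel in which no copy has halted. This is a contradiction. So that run has a saved solution, and its value is at least
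\[
v_h\ge\frac{1-2\eps}{1+\eps}\cdot\frac{f(\OPT)}{2a+b}\ge\frac{1-3\eps}{2a+b}\,f(\OPT).
\]
Replacing $\eps$ by $\eps/3$ completes the proof of Theorem~\ref{thm:reduction}. \qed

\subsection{A Charging Algorithm for Matchoids}
\label{sec:matchoid}

Now let the constraint itself be a $p$-matchoid. To benefit from Theorem~\ref{thm:reduction}, we need a subroutine in which $a$ is small compared with $b$. We use the local ratio stack of Paz and Schwartzman~\cite{PS17}, as extended to submodular functions by Levin and Wajc~\cite{LW21} and to matroids by Garg, Jordan and Svensson~\cite{GJS21}.

An item that is infeasible on its own is ignored and receives zero charges. By adding free matroids, we may assume that every item lies in exactly $p$ of the sets $V_j$.

A \emph{stack} is a sequence $A$ of items, in which each item $e$ has a \emph{level} $\ell_j(e)>0$ in each of its matroids. The \emph{threshold} of an item $e\in V_j$ with respect to the stack is
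\[
\tau_j(e)=\max\Big(\{0\}\cup\big\{x>0:\ e\in\spn_j\{e'\in A\cap V_j:\ell_j(e')\ge x\}\big\}\Big),
\]
where $\spn_j$ is the span in $\calM_j$. Let $\tau(e)=\sum_{j:\,e\in V_j}\tau_j(e)$. To \emph{push} $e$, we record
\[
w(e)=f(e|A),\qquad g(e)=w(e)-\tau(e),\qquad \ell_j(e)=\tau_j(e)+g(e),
\]
and then append $e$ to $A$. An item is pushed only if its \emph{gain} $g(e)$ is positive. Thresholds never decrease, and after the push we have $\tau_j(e)\ge\ell_j(e)$.

Part (ii) of the next lemma is proved in~\cite{GJS21} for two matroids, and the resulting guarantee is conjectured there for more. Huang and Sellier~\cite{HS21} treat the case in which all matroids but one are partition matroids. Our subroutine needs the statement for general matchoids, so we include a proof.

\begin{lemma}
\label{lem:stack}
Let $A$ be a stack with total gain $G=g(A)$.
\begin{enumerate}
\item[(i)] $\sum_j\max\{\tau_j(I):I\text{ independent in }\calM_j\}\le pG$.
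\item[(ii)] With $O(p|A|^2)$ independence queries, one can find a feasible $T\subseteq A$ with $f(T)\ge f(\emptyset)+G$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $n=|A|$. Let $G_i$ be the total gain of the first $i$ items of $A$, and let $A_{i,j,x}$ be the set of those among them that lie in $V_j$ and have $\ell_j\ge x$. For a feasible set $T$ of items pushed after the first $i$, write $T_j=T\cap V_j$ and define
\[
\Phi_j(i,T)=\int_0^\infty\big(r_j(A_{i,j,x}\cup T_j)-r_j(T_j)\big)\,dx .
\]
Let $e$ be the $i$-th item, $g$ its gain, and $\tau_j^\circ$ its thresholds just before it was pushed. For each $j$ with $e\in V_j$, put
\[
x_j=\sup\big(\{0\}\cup\{x>0:e\in\spn_j(A_{i-1,j,x}\cup T_j)\}\big)\in[\tau_j^\circ,\infty],
\qquad \lambda_j=\min\{g,\,x_j-\tau_j^\circ\}.
\]
Passing from $i-1$ to $i$ raises the integrand by one exactly when $x_j<x\le\ell_j(e)$. Hence
\begin{equation}
\label{eq:step}
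\Phi_j(i,T)-\Phi_j(i-1,T)=g-\lambda_j .
\end{equation}
For matroids that do not contain $e$, this difference is zero.

For $T=\emptyset$ we have $\lambda_j=0$, so $\sum_j\Phi_j(n,\emptyset)=pG$. All items with current threshold $\tau_j\ge x>0$ are spanned by $A_{n,j,x}$. By (\ref{eq:greedy}), every independent $I$ therefore has $\tau_j(I)\le\Phi_j(n,\emptyset)$. This proves (i).

For (ii), start with $T=\emptyset$ and scan the stack backwards. We keep the potential
\[
\Psi(i,T)=w(T)+\sum_j\Phi_j(i,T)-(p-1)G_i
\]
from decreasing. Its initial value is $\Psi(n,\emptyset)=G$. At the $i$-th item $e$, let $\lambda=\sum_{j:\,e\in V_j}\lambda_j$. By (\ref{eq:step}),
\[
\Psi(i-1,T)-\Psi(i,T)=-(pg-\lambda)+(p-1)g=\lambda-g .
\]
If $\lambda\ge g$, we skip $e$. Otherwise every $\lambda_j$ is less than $g$, so $x_j=\tau_j^\circ+\lambda_j$ is finite. Then $e\notin\spn_j(T_j)$ for each of its matroids, and $T\cup\{e\}$ is feasible. We add $e$ to $T$. This lowers the integrand of $\Phi_j(i-1,T)$ by one exactly when $e\in\spn_j(A_{i-1,j,x}\cup T_j)$. Thus
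\[
\Psi(i-1,T\cup\{e\})-\Psi(i-1,T)=w(e)-\sum_{j:\,e\in V_j}x_j=g-\lambda ,
\]
and the two changes cancel. At the end, $w(T)=\Psi(0,T)\ge G$. By submodularity, the marginal of $e\in T$ with respect to the earlier items of $T$ is at least $w(e)$. So $f(T)\ge f(\emptyset)+w(T)$. Each $x_j$ is found by a greedy scan with $O(n)$ queries.
\end{proof}

For non-monotone functions we keep several disjoint stacks and offer each item to the best one, following the simultaneous greedy method of Feldman, Harshaw and Karbasi~\cite{FHK23}. The parameters are $\eps\in(0,1)$, a real number $\beta\ge1$, and an integer $m$ with $1\le m\le\beta p+1$. Put $\gamma=\eps v/k$. Let $\kappa=1$ if $m=1$, and $\kappa=m/(m-1)$ otherwise. We also add to the matchoid the uniform matroid $\calM_0$ of rank $k$ on all items. It receives charges but plays no role in the stacks.

The algorithm keeps stacks $A^1,\ldots,A^m$, initially empty, and processes an item $e$ as follows.
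\begin{enumerate}
\item Find the index $\mu$ that maximizes $f(e|A^\mu)-\beta\tau^\mu(e)$. If the maximum exceeds $\gamma$, push $e$ onto $A^\mu$.
\item If some stack has $f(\emptyset)+g(A^\mu)\ge v$, halt and return the set given by Lemma~\ref{lem:stack}(ii).
\item Otherwise announce $\theta_0(e)=\kappa\gamma$ and, for the other matroids of $e$, $\theta_j(e)=\frac{\kappa\beta}m\sum_\mu\tau_j^\mu(e)$. Here the thresholds are taken after Step 1.
\end{enumerate}

\begin{lemma}
\label{lem:charging}
This algorithm uses $O(mpk/\eps)$ words and $O(mpk^2/\eps^2)$ queries per item. With respect to the $(p+1)$-matchoid that includes $\calM_0$, it is $(a,b)$-charging with $b=\kappa(\beta p+\eps)$ and
\begin{enumerate}
\item[(i)] $a=\kappa\beta/(\beta-1)$, if $\beta>1$ and either $m\ge2$ or $f$ is monotone;
\item[(ii)] $a=0$, if $\beta=m=1$ and $f$ is linear.
\end{enumerate}
\end{lemma}

\begin{proof}
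The gain of a pushed item is at least the maximum in Step 1, and so exceeds $\gamma$. Hence a stack holds at most $k/\eps+1$ items, which gives the resource bounds.

Suppose the algorithm has not halted, so that $f(\emptyset)+g(A^\mu)<v$ for all $\mu$. Thresholds never decrease, so by Lemma~\ref{lem:stack}(i) the original matroids contribute at most $\kappa\beta pv$ to the budget. The matroid $\calM_0$ contributes at most $\kappa k\gamma=\kappa\eps v$. It remains to prove coverage for a feasible set $O$ of items that have been read.

In case (ii), an item that was not pushed has $f(\{e\})\le\tau(e)+\gamma=\theta(e)$, with the threshold taken at its arrival. A pushed item has $f(\{e\})=w(e)\le\sum_j\ell_j(e)\le\theta(e)$. So $f(O)\le\theta(O)$.

In case (i), we claim that every $e\in O$ satisfies, for the current stacks,
\begin{equation}
\label{eq:marginal}
\frac1m\sum_{\mu:\,e\notin A^\mu}f(e|A^\mu)\le\frac{\theta(e)}\kappa .
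\end{equation}
By submodularity it is enough to check this right after $e$ is processed. If $e$ is not pushed, each term of the sum is at most $\beta\tau^\mu(e)+\gamma$, and the claim follows. Suppose $e$ is pushed onto $A^\nu$. By the choice of $\nu$, each term with $\mu\ne\nu$ is at most $\beta\tau^\mu(e)+g(e)$. After the push we also have $\beta\tau^\nu(e)\ge\beta p\,g(e)\ge(m-1)g(e)$. So the sum is at most $\beta\sum_\mu\tau^\mu(e)$, which proves (\ref{eq:marginal}).

Just before its push, an item satisfies $w(e)>\beta\tau(e)$, so $w(e)\le\frac\beta{\beta-1}g(e)$. Therefore $f(A^\mu)=f(\emptyset)+w(A^\mu)\le\frac\beta{\beta-1}v$. Together with submodularity and (\ref{eq:marginal}), this gives
\[
\frac1m\sum_\mu f(O\cup A^\mu)\le\frac\beta{\beta-1}\,v+\frac{\theta(O)}\kappa .
\]
It remains to see that the left side is at least $f(O)/\kappa$. For $m=1$ this is monotonicity. For $m\ge2$ the stacks are disjoint, so $m-1$ applications of submodularity give
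\[
\sum_\mu f(O\cup A^\mu)\ge(m-1)f(O)+f(O\cup A^1\cup\cdots\cup A^m)\ge(m-1)f(O). \qedhere
\]
\end{proof}

\section{Applications}
\label{sec:app}

We now combine the reduction with this subroutine. The notation $O_{p,\eps}$ hides a factor $2^{2^{O(p/\eps^2)}}$. In comparisons with earlier work we again omit arbitrarily small losses.

\subsection{Submodular Functions}

\begin{corollary}
\label{cor:submodular}
For every $p\ge1$ and $\eps\in(0,1)$, there is a deterministic sliding window algorithm for nonnegative submodular maximization under a $p$-matchoid constraint that maintains a $(1-\eps)/\alpha$-approximation, where
\[
\alpha=\begin{cases}
p+2\sqrt{2p}+2&\text{if $f$ is monotone,}\\
p+2\sqrt{2p+2}+4&\text{in general.}
\end{cases}
\]
It uses $O_{p,\eps}(k\log M)$ words and $O_{p,\eps}(k^2\log M)$ queries per item.
\end{corollary}

\begin{proof}
We use Lemma~\ref{lem:charging}(i). For monotone $f$, take $m=1$ and $\beta=1+\sqrt{2/p}$. Then
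\[
2a+b=2+\frac2{\beta-1}+\beta p+\eps=p+2\sqrt{2p}+2+\eps .
\]
In general, take $x=\lceil\sqrt{2p+2}\,\rceil$, $\beta=1+x/p$ and $m=\beta p+1=p+x+1$. Then
\[
2a+b=(p+x+1)\Big(1+\frac2x\Big)+\kappa\eps
=p+3+x+\frac{2p+2}x+\kappa\eps\le p+2\sqrt{2p+2}+4+2\eps .
\]
Apply Theorem~\ref{thm:reduction} with $p+1$ in place of $p$, and rescale $\eps$ by a constant.
\end{proof}

For monotone functions and $p$ matroids, the factor stated in~\cite{CNZ16} is $16p^2+4p$. Their reduction gives $8p$ if the algorithm of~\cite{CK15,CGQ15} is made to remember its best solution. For non-monotone functions, the randomized infinite window factor of~\cite{FKK18} is $2p+2\sqrt{p(p+1)}+1$, so doubling it gives more than $8p$. For monotone functions and two matroids, doubling the factor $3+2\sqrt2$ of~\cite{GJS21} gives about $11.66$, and ours is $8$. For $b$-matchings in $p$-uniform hypergraphs, doubling the factor of~\cite{HS21} gives $2p+O(\sqrt p)$.

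The subroutine alone does not explain the improvement. With the best choice of $\beta$ it has $a+b=(\sqrt p+1)^2$ for monotone functions, so the earlier reduction would give $2(\sqrt p+1)^2$. Theorem~\ref{thm:reduction} gives $(\sqrt p+\sqrt2)^2$. The cost of the sliding window thus drops from a factor of $2$ to a factor of $1+O(1/\sqrt p)$.

For a single matroid~\cite{FLNSZ22,HMM26} and for matchings in graphs~\cite{HMY26} there are specialized infinite window algorithms, and we claim no record in these two cases. For a cardinality constraint and monotone $f$, consider the threshold algorithm that takes every item of marginal at least $v/k$ until it reaches value $v$ (cf.~\cite{BMKK14}). It is $(1,1)$-charging with the constant charge $v/k$. Here Theorem~\ref{thm:reduction} recovers the factor $3$ of~\cite{ELVZ17} and does not improve it.

\subsection{Linear Functions}

When $a=0$ the reduction loses nothing. Theorem~\ref{thm:reduction} and Lemma~\ref{lem:charging}(ii) give the following after rescaling $\eps$.

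\begin{corollary}
\label{cor:linear}
For nonnegative linear functions under a $p$-matchoid constraint, there is a deterministic sliding window algorithm that maintains a $(1-\eps)/p$-approximation using $O_{p,\eps}(k\log M)$ words and $O_{p,\eps}(k^2\log M)$ queries per item.
\end{corollary}

For weighted intersection of two matroids the factor is $2$, whereas doubling~\cite{GJS21} gives $4$. This is optimal in semi-streaming space. Indeed, Assadi, Jiang and Xiang~\cite{AJX26} proved that no single-pass semi-streaming algorithm has a constant approximation ratio above $1/2$, even for unweighted bipartite matching over an infinite window.

\section{A Lower Bound}
\label{sec:lower}

Finally we show that the uncharged part of the factor must be doubled in general. In this section an algorithm sees the description of each arriving item, may ask whether a set of stored items is feasible, and must output stored items. The arriving item counts as stored, and a discarded item cannot be recovered. Other memory and computation are unrestricted.

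\begin{theorem}
\label{thm:lower}
Fix integers $a\ge1$ and $b\ge0$, and $\eps>0$. Let $f(S)=|S|$. There is a family of hereditary constraints with $k=2a+b$, all relaxed by the same $1$-matchoid, with the following two properties. The family has an $(a,b)$-charging algorithm that stores $O(1)$ items. Every randomized sliding window algorithm for the family whose expected value is at least $\frac{1+\eps}{2a+b}f(\OPT)$ stores $\Omega(\sqrt W)$ items.
\end{theorem}

\begin{proof}
Items are of type \emph{left}, \emph{right} or, if $b>0$, \emph{extra}. Left and right items carry integer labels. A left item and a right item are \emph{compatible} if the left label is at most the right label. A constraint is specified by a hidden set $H$. This set is either empty, or consists of $a$ left items and $a$ right items, all with the same label, together with $b$ extra items. The feasible sets are the sets of size at most one, the compatible pairs, and the subsets of $H$. The uniform matroid of rank $b$ on the extra items relaxes every such constraint.

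We first give the charging algorithm. If $v\le1$, it halts on the first item. Otherwise it charges $1$ to every extra item, which respects the budget. It keeps a left item of smallest label and a right item of largest label, and halts with this pair if they are compatible and $v\le2$. To check coverage, suppose it has not halted. If $v\le2$, it has read no compatible pair, so a feasible set of items read has at most $a\le av$ items that are not extra. If $v>2$, such a set has at most $2a\le av$ of them.

For the lower bound, let $n$ be the largest integer with $an^2+(a+b)n\le W$, so that $n=\Theta(\sqrt W)$. A \emph{block} consists of $n$ consecutive items. Choose $i\in\{1,\ldots,n\}$ uniformly at random. The stream has three phases.
\begin{enumerate}
\item For $x=1,\ldots,n$ in order, it has $a$ blocks of left items with label $x$.
\item It has $a$ blocks of right items with label $i$, followed by $b$ blocks of extra items.
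\item It has left items with label $n+1$, until the window begins at the first left item with label $i$.
\end{enumerate}
Form $H$ by choosing one item, uniformly and independently, from each of the $k$ blocks that have label $i$ or are extra. The final window has $f(\OPT)=k$.

Consider an algorithm that stores at most $s$ items, and fix its random bits. Let the \emph{null run} be its run on the same stream with the hidden set replaced by $\emptyset$. The real run agrees with the null run unless the null run at some point stores two items of $H$ together. Given $i$, the null run is independent of $H$. For any two of the $k$ blocks, the hidden item of the earlier block is therefore in its memory when that of the later block arrives with probability at most $s/n$. The first phase of the null run is also independent of $i$. So at the end of that phase it stores a left item with label $i$ with probability at most $s/n$.

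If none of these events occurs, the final memory contains neither two items of $H$ nor a compatible pair inside the window. The output then has value at most $1$. The expected value is thus at most $1+k(k^2+1)s/n$. For this to be at least $1+\eps$, we need $s=\Omega(n)=\Omega(\sqrt W)$.
\end{proof}

With $b=0$, the theorem shows that the factor $2$ of~\cite{CNZ16} cannot be improved if one knows only the approximation ratio of the streaming algorithm. Some further structure, such as charges, is necessary. We do not know whether the constant $K$ in Theorem~\ref{thm:reduction} can be made polynomial in $p$ and $1/\eps$.

\end{document}
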